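# Stable unboundedness of multi-criteria linear problems under structured perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear multi-criteria problems whose data depend on independent parameters, each entering through a matrix of rank one. This covers any division of the coefficients into exact and uncertain ones, in inequalities and in equations. For continuous variables we give necessary and sufficient conditions for stable unboundedness, stable solvability and stable feasibility, with no Slater or rank assumption. For stable feasible problems we also determine when arbitrarily small admissible changes produce a stable problem of a prescribed type. For rational data all these conditions can be checked in polynomial time, whereas with matrices of rank two stable unboundedness and stable solvability are coNP-hard to recognize. Under a rationality and a sign assumption, the unboundedness and regularization conditions extend to stable feasible mixed-integer problems, and the solvability condition to stable feasible pure integer problems.

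*AMS classification:* 90C29; 90C31; 90C11; 15A39

*Keywords:* Polyhedral cones; Structured perturbations; Stability analysis; Multi-criteria optimization

## 1. Notation

The scalar product of vectors $x,y$ is written $xy$, vector inequalities are componentwise, $e$ is a vector of ones, and $[s]=\{1,\dots,s\}$. Parameter vectors $t\in\mathbb R^s$ carry the maximum norm, and all other vectors the Euclidean norm. Closure, interior and relative interior are denoted by cl, int and ri.

The criteria are the rows of $C\in\mathbb R^{L\times n}$, and the constraint matrix is $A\in\mathbb R^{m\times n}$. We put $N=L+m$ and
$$B=\begin{pmatrix}C\\-A\end{pmatrix}.$$
The first $L$ rows of $B$ are its *criterion rows*, and $B_R$ is the submatrix formed by a set $R$ of rows. The cone $\{d:Bd\ge0\}$ is the intersection of the ordering cone $K=\{d:Cd\ge0\}$ with the recession cone $G=\{d:Ad\le0\}$.

## 2. Introduction

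This paper concerns the existence of efficient (Pareto-optimal) solutions of the problem
$$\max\{Cx:x\in X\},\qquad X=\{x\in D:Ax\le b\},\qquad D=\mathbb Z^{\nu}\times\mathbb R^{n-\nu},\tag{1}$$
when only part of its data is uncertain. We ask:

- whether an unbounded problem stays unbounded under all small errors that can actually occur;
- whether a solvable problem stays solvable under these errors;
- whether an unstable problem can be made stable without touching its exact data.

Kozeratska, Forbes, Goebel and Kresta [9], continuing [20], treated the case in which $\nu=0$, the Slater system $Ax<b$ is solvable, and *every* entry of $(C,A,b)$ is uncertain. They proved that the problem is stable unbounded iff $Bd>0$ has a solution [9, Theorem 24], and stable solvable iff $K\cap G=\{0\}$ [9, Corollary 7]. They also regularized unstable problems with $\operatorname{rank}B=n$ [9, Theorems 25 and 26].

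Most models, however, contain exact zeros, sign constraints or equations. The criteria of [9] then cease to be necessary.

**Example 1.** Maximize $(x_1,x_2)$ subject to $1\le x_1\le2$ and $x_1+x_2\ge1$. This problem is unstable unbounded [9, Example 4]. If only its nonzero coefficients are uncertain, every nearby problem is feasible and unbounded along $(0,1)$.

The problem $\max\{x_1:x_2=(1+t)x_1,\ x\in\mathbb R^2\}$ is also unbounded for every $t$. It has no Slater point, and no single direction of unboundedness serves two values of $t$.

For one criterion and unrestricted perturbations, stability was characterized by Robinson [16,17] and quantified by Renegar [15]. Peña [13] and Lewis [10] gave formulas for the distance of a conic system to nonsurjectivity under block-structured perturbations. Surjectivity survives all small perturbations, structured or not. Their distance is therefore zero for the degenerate systems whose stability is due to the structure. Interval programming does allow exact coefficients, but it fixes the size of the errors. In that setting even the boundedness of all feasible realizations is coNP-hard to decide [4].

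Our main result, Theorem 6, characterizes stable unboundedness of continuous problems for every perturbation structure generated by rank-one matrices, without the Slater assumption. Theorem 7 does the same for stable solvability, and Theorem 8 settles regularization of stable feasible problems. The criteria of [9] are special cases. To our knowledge, neither these conditions nor polynomial-time tests for these properties were known, even for independent errors in a prescribed set of entries. Theorem 9 treats integer variables under additional assumptions. Theorem 10 shows that the polynomial-time stability tests do not extend to rank two unless P = NP.

Several tools are borrowed. Separating the parameters from the fixed part of a system by auxiliary variables is standard in robust control [3]. The chain of cones in Section 4.1 is a polyhedral analogue of the generalized Wong sequences of Ivanyos, Karpinski, Qiao and Santha [8], and our subspace conditions resemble their description of the limits of those sequences. The chain is also akin to facial reduction [2], where the number of steps governs an error exponent [21]. The link between rank-one matrix spaces and matroid theory, used in Section 4.2, goes back to Lovász [11].

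Section 3 reduces the three questions to questions about one family of perturbed cones. Section 4 establishes the properties of this family, and Section 5 applies them. The classical results that we use are stated in Appendix A.

## 3. Preliminaries

A *perturbation structure* consists of $p_k\in\mathbb R^N$, $q_k\in\mathbb R^n$ and $\beta_k\in\mathbb R$ for $k\in[s]$. Let $\bar p_k$ consist of the last $m$ coordinates of $p_k$. The perturbed data are
$$B(t)=\begin{pmatrix}C(t)\\-A(t)\end{pmatrix}=B+\sum_{k=1}^s t_k\,p_kq_k^\top,\qquad b(t)=b+\sum_{k=1}^s t_k\beta_k\bar p_k.\tag{2}$$
They define a problem $P(t)$ of the form (1), with feasible set $X(t)$.

**Remark 1.** An uncertain entry of $C$ or $A$ corresponds to unit vectors $p_k,q_k$ and $\beta_k=0$. For an entry of $b$, take a unit vector $p_k$, $q_k=0$ and $\beta_k=1$. An equation is written as two inequalities, and for its coefficients $p_k$ is a difference of two unit vectors. Sums of terms $FTH$, with $F,H$ fixed and independent unknown blocks $T$, also have the form (2). So do the basic perturbations $C-\tau eu^\top$ of [9].

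**Definition 1.** A problem is *solvable* if it has an efficient solution, and *unbounded* if it is feasible and has none. It is *stable feasible* (*stable solvable*, *stable unbounded*) at $t^1$ if $P(t)$ has the corresponding property for all $t$ near $t^1$. If no point is named, $t^1=0$.

An *improving direction* of $B$ is a vector $d$ with $Bd\ge0$ and $Cd\ne0$. A *multiplier* of $B$ is a vector $y\ge0$ with $y_1,\dots,y_L>0$ and $B^\top y=0$. By Theorem A.1(a), exactly one of the two exists. Thus $\mathbb R^s$ is partitioned into
$$\mathcal U=\{t:B(t)\text{ has an improving direction}\},\qquad \mathcal S=\{t:B(t)\text{ has a multiplier}\}.$$

The following fact is known. Its continuous case is [9, Theorem 19], and the argument for integer variables is Meyer's [12].

**Proposition 1.** *Let problem (1) be feasible, and let either $\nu=0$ or $B$ be rational. The problem is unbounded iff $B$ has an improving direction.*

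**Proof.** If an improving direction exists, then under either assumption there is one in $D$. Adding it to a feasible point gives a better feasible point.

Otherwise let $(\lambda,\mu)\in\mathbb R^L\times\mathbb R^m$ be a multiplier. The function $\varphi(x)=\lambda(Cx)=\mu(Ax)$ is bounded above on $\{x:Ax\le b\}$, and any maximizer of $\varphi$ on $X$ is efficient. A maximizer exists if $\nu=0$.

If $B$ is rational, write $\{x:Ax\le b\}=M+\operatorname{cone}(g_1,\dots,g_l)$, where $M$ is a polytope and the $g_j$ are integer vectors. Then $\varphi(g_j)\le0$. Subtracting nonnegative integer multiples of the $g_j$ moves any point of $X$ into the compact set $X\cap(M+\sum_j[0,1]g_j)$ without decreasing $\varphi$. Hence the maximum is attained. □

**Definition 2.** A *cone system* consists of a polyhedral cone $\Gamma$, linear forms $\xi_k,\eta_k$ ($k\in[s]$), and a linear form $f$ that is nonnegative on $\Gamma$. Its *perturbed cones* and its *positivity set* are
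$$\Gamma(t)=\{z\in\Gamma:\eta_k(z)=t_k\xi_k(z),\ k\in[s]\},\qquad T=\{t:f\not\equiv0\text{ on }\Gamma(t)\}.$$

We need two such systems. The *direction system* is
$$\Gamma=\Big\{(d,h):Bd+\sum_k h_kp_k\ge0\Big\},\qquad \xi_k=q_kd,\qquad\eta_k=h_k,\tag{3}$$
where $f$ is the sum of the first $L$ coordinates of $Bd+\sum_kh_kp_k$. On $\Gamma(t)$ this vector equals $B(t)d$, so $T=\mathcal U$.

The *multiplier system* is
$$\Gamma=\Big\{(y,g,\theta):y\ge0,\ \ y_i\ge\theta\ge0\ (i\le L),\ \ B^\top y+\sum_kg_kq_k=0\Big\},\tag{4}$$
with $\xi_k=p_ky$, $\eta_k=g_k$ and $f=\theta$. On $\Gamma(t)$ the equation reads $B(t)^\top y=0$, so $T=\mathcal S$.

## 4. Properties of perturbed cones

In this section the cone system is arbitrary. We establish the following properties.

1. For small $t$, all cones $\Gamma(t)$ lie in one cone $\Gamma_*$, which is found in at most $s$ steps.
2. $0\in\operatorname{cl}T$ iff $f\not\equiv0$ on $\Gamma_*$. This will decide stability.
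3. Whether $0\in\operatorname{cl}\operatorname{int}T$ is determined by the same construction together with a rank condition. This will decide regularization.
4. For rational data, both tests take polynomial time.

### 4.1. Small perturbations

Put $\Gamma_{-1}=\{0\}$, and for $r\ge0$ define
$$J_r=\{k:\xi_k\not\equiv0\text{ on }\Gamma_{r-1}\},\qquad \Gamma_r=\{z\in\Gamma:\eta_k(z)=0\text{ for all }k\notin J_r\}.\tag{5}$$
Then $J_0=\emptyset$, and by induction both sequences are nondecreasing. They are constant once two consecutive sets $J_r$ agree, hence from $r=s$ on. Denote their limits by $J_*$ and $\Gamma_*$. By (5),
$$\xi_k\equiv\eta_k\equiv0\ \text{ on }\Gamma_*\quad\text{for all }k\notin J_*.\tag{6}$$

The *depth* $\rho$ of the system is the least $r$ such that $f\not\equiv0$ on $\Gamma_r$. If $f\equiv0$ on $\Gamma_*$, we put $\rho=\infty$.

Each member of the chain approximates the perturbed cones one order better than its predecessor.

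**Theorem 1.** *There is $\kappa>0$ such that, for all $t$, all $z\in\Gamma(t)$ and all $r\ge-1$,*
$$\operatorname{dist}(z,\Gamma_r)\le(\kappa\|t\|)^{r+1}\|z\|.$$

**Proof.** The case $r=-1$ is trivial. There are finitely many distinct cones $\Gamma_r$, so Theorem A.2 gives one constant $c$ with
$$\operatorname{dist}(z,\Gamma_r)\le c\max_{k\notin J_r}|\eta_k(z)|\qquad(z\in\Gamma,\ r\ge0),$$
an empty maximum being zero. If $k\notin J_r$, then $\xi_k$ vanishes on $\Gamma_{r-1}$. For $z\in\Gamma(t)$ it follows that
$$|\eta_k(z)|=|t_k|\,|\xi_k(z)|\le\|t\|\,\|\xi_k\|\operatorname{dist}(z,\Gamma_{r-1}).$$
Take $\kappa>c\max_k\|\xi_k\|$ and use induction. □

Letting $r\to\infty$ gives the following.

**Corollary 1.** *If $\|t\|<1/\kappa$, then $\Gamma(t)\subseteq\Gamma_*$.*

Conversely, small perturbations reach every level of the chain.

**Theorem 2.** *For each $r\ge0$ there are $z_j\in\operatorname{ri}\Gamma_j$, $0\le j\le r$, and a function $t(\varepsilon)=O(\varepsilon)$ such that, for all small $\varepsilon>0$,*
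$$z(\varepsilon)=\sum_{j=0}^r\varepsilon^jz_j\in\Gamma(t(\varepsilon)),\qquad \xi_k(z(\varepsilon))\ne0\quad(k\in J_{r+1}).$$

**Proof.** No form $\xi_k$ with $k\in J_{j+1}$ vanishes identically on $\Gamma_j$. We can therefore choose $z_j\in\operatorname{ri}\Gamma_j$ at which all of them are nonzero. Clearly $z(\varepsilon)\in\Gamma_r$.

Let $k\in J_{j+1}\setminus J_j$, where $0\le j\le r$. Then $\xi_k$ vanishes on $\Gamma_{j-1}$ and $\eta_k$ vanishes on $\Gamma_j$, so
$$\xi_k(z(\varepsilon))=\varepsilon^j\xi_k(z_j)+O(\varepsilon^{j+1}),\qquad\eta_k(z(\varepsilon))=O(\varepsilon^{j+1}).$$
Define $t_k(\varepsilon)=\eta_k(z(\varepsilon))/\xi_k(z(\varepsilon))$, which is $O(\varepsilon)$. If $k\notin J_{r+1}$, both forms vanish on $\Gamma_r$, and we put $t_k(\varepsilon)=0$. □

Together, the two theorems determine the order of
$$\omega(\delta)=\sup\{f(z):z\in\Gamma(t),\ \|z\|\le1,\ \|t\|\le\delta\}.$$

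**Theorem 3.** *If $\rho=\infty$, then $\omega(\delta)=0$ for small $\delta>0$. Otherwise there are $c_1,c_2>0$ with $c_1\delta^\rho\le\omega(\delta)\le c_2\delta^\rho$ for small $\delta>0$. In particular, $0\notin\operatorname{cl}T$ iff $f\equiv0$ on $\Gamma_*$.*

**Proof.** The first assertion follows from Corollary 1. Let $\rho<\infty$. Since $f$ vanishes on $\Gamma_{\rho-1}$, Theorem 1 gives $\omega(\delta)\le\|f\|(\kappa\delta)^\rho$.

For the lower bound, apply Theorem 2 with $r=\rho$. The form $f$ is positive on $\operatorname{ri}\Gamma_\rho$, so $f(z(\varepsilon))\ge\varepsilon^\rho f(z_\rho)>0$, while $z(\varepsilon)$ stays bounded. Take $\varepsilon$ to be a small fixed multiple of $\delta$. □

### 4.2. Generic perturbations

The parameters found in Theorem 2 may lie in a thin part of $T$. Regularization requires an open set of parameters. For $J\subseteq[s]$ put
$$\Gamma^J=\{z\in\Gamma:\xi_k(z)=\eta_k(z)=0\text{ for all }k\notin J\}.$$
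This cone, together with $f$ and the forms indexed by $J$, is the *restriction* of the system to $J$.

**Definition 3.** A set $J\subseteq[s]$ is *regular* if every nonempty $S\subseteq J$ satisfies the following two conditions.

- **(R1)** Some $z\in\Gamma^J$ has $\eta_k(z)=0$ for all $k\in S$ and $\xi_k(z)\ne0$ for at least one $k\in S$.
- **(R2)** The forms $\xi_k,\eta_k$ ($k\in S$), restricted to $\operatorname{span}\Gamma^J$, have rank at least $|S|+1$.

**Lemma 1.** *Condition (R1) holds for all nonempty $S\subseteq J$ iff the chain (5) of the restriction to $J$ has $J_*=J$.*

**Proof.** If $J_*\neq J$, then (6) shows that $S=J\setminus J_*$ violates (R1). If $J_*=J$ and $S\ne\emptyset$, take the least $r$ with $J_{r+1}\cap S\ne\emptyset$. Then $J_r\cap S=\emptyset$, and $\Gamma_r$ contains the required point. □

**Lemma 2.** *Let $\xi_k,\eta_k$ ($k\in S$) be elements of a finite-dimensional real vector space. Suppose that for every $S'\subseteq S$ the elements indexed by $S'$ have rank at least $|S'|$. Then there is a nonzero polynomial $\pi$ such that the elements $\eta_k-t_k\xi_k$ ($k\in S$) are independent whenever $\pi(t)\ne0$.*

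**Proof.** By Theorem A.3 we can choose one element from each pair so that the chosen elements are independent. Take a nonzero minor of order $|S|$ of their coordinate matrix, and let $\pi(t)$ be the same minor for the elements $\eta_k-t_k\xi_k$. By multilinearity, the first minor is, up to sign, a coefficient of $\pi$. □

**Theorem 4.** *$0\in\operatorname{cl}\operatorname{int}T$ iff there is a regular set $J$ such that $f\not\equiv0$ on $\Gamma^J$.*

**Proof.** (*Sufficiency*) If $J=\emptyset$, then $\Gamma^J\subseteq\Gamma(t)$ for all $t$, so $T=\mathbb R^s$. Let $J\ne\emptyset$. On $E=\operatorname{span}\Gamma^J$ consider the rational map
$$\Phi(z)=\big(\eta_k(z)/\xi_k(z)\big)_{k\in J}.$$
Fix $\delta>0$. By Lemma 1 and Theorem 2, applied to the restriction, there is a point of $\Gamma^J$ at which $\Phi$ is defined and $\|\Phi\|<\delta$. Hence
$$O=\{z\in\operatorname{ri}\Gamma^J:\Phi(z)\text{ is defined},\ \|\Phi(z)\|<\delta\}$$
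is nonempty and open in $E$, and $f>0$ on $O$. If $(t_k)_{k\in J}\in\Phi(O)$, then $t\in T$, whatever its other coordinates are. It remains to show that $\Phi(O)$ has interior points.

Let $l\in J$. By (R1), $\xi_l$ is nonzero on $E$. By (R2), Lemma 2 applies in the dual space of $E$ modulo $\xi_l$. Thus, outside the zero set of a nonzero polynomial in $t$, the forms
$$\xi_l,\qquad\eta_k-t_k\xi_k\quad(k\in J)$$
are independent on $E$. Fix one $t$, not necessarily small, for which this holds for every $l\in J$.

No $\xi_l$ then vanishes identically on the common kernel in $E$ of the forms $\eta_k-t_k\xi_k$. So this kernel contains a point $z$ at which all $\xi_l$, $l\in J$, are nonzero. At $z$ the differentials of the components of $\Phi$ are $(\eta_k-t_k\xi_k)/\xi_k(z)$, and they are independent.

Some Jacobian minor of order $|J|$ is therefore a nonzero rational function on $E$. It cannot vanish throughout $O$. By the implicit function theorem, $\Phi(O)$ has interior points.

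(*Necessity*) Starting from $J=[s]$, we shrink $J$ while keeping the following property: for some $\delta>0$ and some nonzero polynomial $\pi$,
$$\Gamma(t)\subseteq\Gamma^J\quad\text{whenever }\|t\|<\delta\text{ and }\pi(t)\ne0.\tag{7}$$
If $J$ is not regular, one of two cases occurs.

(1) The chain of the restriction to $J$ has $J_*\ne J$. By Corollary 1 and (6), property (7) holds for $J_*$ with a smaller $\delta$. Replace $J$ by $J_*$.

(2) Condition (R1) holds for all nonempty subsets of $J$, but (R2) does not. Take an inclusion-minimal nonempty $S$ violating (R2). Its forms have rank at least $|S|$ on $\operatorname{span}\Gamma^J$. This follows from (R1) if $|S|=1$, and otherwise from (R2) for a subset of size $|S|-1$. The rank is thus exactly $|S|$, and by minimality Lemma 2 applies.

Outside the zero set of a nonzero polynomial $\pi'$, the restricted forms $\eta_k-t_k\xi_k$ ($k\in S$) consequently span all the restricted forms $\xi_k,\eta_k$ ($k\in S$). So (7) holds for $J\setminus S$ with the polynomial $\pi\pi'$. Replace $J$ by $J\setminus S$.

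After at most $s$ steps, $J$ is regular. If $0\in\operatorname{cl}\operatorname{int}T$, some $t\in T$ has $\|t\|<\delta$ and $\pi(t)\ne0$. By (7), $f\not\equiv0$ on $\Gamma^J$. □

Both criteria are effective.

**Theorem 5.** *If $\Gamma$ is given by rational linear inequalities and all the forms are rational, then the conditions $0\in\operatorname{cl}T$ and $0\in\operatorname{cl}\operatorname{int}T$ can be decided in polynomial time.*

**Proof.** Every cone above is obtained from $\Gamma$ by setting some input forms to zero, so encoding lengths do not grow. Two linear programs decide whether a form vanishes on such a cone. Testing the defining inequalities in this way gives the span of the cone. Hence (5) is computable in polynomial time, and Theorem 3 decides the first condition.

For the second, run the reduction in the proof of Theorem 4. That proof shows that the condition holds iff $f\not\equiv0$ on the final cone $\Gamma^J$. Only the search for $S$ in case (2) needs comment.

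The function $\sigma(S)=\operatorname{rank}\{\xi_k,\eta_k:k\in S\}-|S|$, with ranks taken on $\operatorname{span}\Gamma^J$, is submodular. A set $J'\subseteq J$ contains a set violating (R2) iff
$$\min\{\sigma(S):l\in S\subseteq J'\}\le0\quad\text{for some }l\in J'.$$
Theorem A.4 decides this in polynomial time. If $J$ contains a violating set, delete elements one at a time as long as this remains true. The result is a minimal violating set. □

## 5. Unboundedness

We return to the problems $P(t)$. In Sections 5.1–5.3 the variables are continuous, that is, $\nu=0$. Statements about $\mathcal U$ and $\mathcal S$ concern only the matrices and do not depend on $\nu$.

### 5.1. Stable and unstable unboundedness

Our conditions ask for a subspace on which each source of error either has no effect or can be compensated.

- **(U)** There is a linear subspace $V\subseteq\mathbb R^n$, containing an improving direction of $B$, such that for every $k$ either $q_k\perp V$, or each of the systems $Bd\ge p_k$ and $Bd\ge-p_k$ has a solution in $V$.
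- **(F)** There is an affine subspace $W\subseteq\mathbb R^n$, meeting $X$, such that for every $k$ either $q_kx+\beta_k=0$ on $W$, or for some $\varepsilon>0$ each of the systems $b-Ax\ge\varepsilon\bar p_k$ and $b-Ax\ge-\varepsilon\bar p_k$ has a solution in $W$.

**Theorem 6** (Condition of stable unboundedness). *Let $\nu=0$, and let the perturbations have the form (2). Then:*

(a) *$0\in\operatorname{int}\mathcal U$ iff (U) holds;*

(b) *the problem is stable feasible iff (F) holds;*

(c) *the problem is stable unbounded iff both (F) and (U) hold.*

**Proof.** (a) We use the multiplier system (4). By Theorem 3, $0\in\operatorname{int}\mathcal U$ iff $\theta\equiv0$ on $\Gamma_*$.

(*Necessity*) Put
$$V=\{d:q_kd=0\text{ for all }k\in J_*\}.\tag{8}$$
The vectors $y$ that occur in $\Gamma_*$ are exactly those with $y\ge0$ and $B^\top y\perp V$. Since $\theta\equiv0$, none of them is positive in all of the first $L$ coordinates. By Theorem A.1(a), $V$ contains an improving direction.

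If $k\in J_*$, then $q_k\perp V$. If $k\notin J_*$, then (6) gives $p_ky=0$ for all these $y$. By Theorem A.1(b), both systems $Bd\ge\pm p_k$ are solvable in $V$.

(*Sufficiency*) Let $V$ satisfy (U), and put $J=\{k:q_k\perp V\}$. We show by induction that $J_r\subseteq J$. If this holds for $r$, then every $(y,g,\theta)\in\Gamma_r$ has $B^\top y\perp V$. For $k\notin J$, choose $d^\pm\in V$ with $Bd^\pm\ge\pm p_k$. Then
$$0=y(Bd^\pm)\ge\pm p_ky.$$
Thus $\xi_k\equiv0$ on $\Gamma_r$, and $J_{r+1}\subseteq J$.

Consequently $B^\top y\perp V$ on $\Gamma_*$. An improving direction $d\in V$ now gives $0=y(Bd)\ge\theta\,e(Cd)$, so $\theta=0$.

(b) Apply (a) to
$$\hat B=\begin{pmatrix}0&1\\-A&b\end{pmatrix},\qquad\hat p_k=(0,\bar p_k),\qquad\hat q_k=(q_k,\beta_k),$$
with the first row as the only criterion row. The matrix $\hat B(t)$ has an improving direction iff $X(t)\neq\emptyset$. It remains to see that (U) for $\hat B$ is (F).

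The subspaces containing an improving direction of $\hat B$ are the spaces $\hat V=\operatorname{span}(W\times\{1\})$, where $W$ is affine and contains a point $x^0\in X$. The condition $\hat q_k\perp\hat V$ is the first alternative in (F).

If $(x,\theta)\in\hat V$ solves $\hat B(x,\theta)\ge\pm\hat p_k$, then for small $\varepsilon>0$ the point $x'=(1-\varepsilon\theta)x^0+\varepsilon x$ lies in $W$ and satisfies $b-Ax'\ge\pm\varepsilon\bar p_k$. Conversely, such a point $x'$ gives the solution $(x',1)/\varepsilon$.

(c) This follows from (a), (b) and Proposition 1. □

An unbounded problem is therefore unstable exactly when (F) or (U) fails.

**Remark 2.** Suppose that all entries are uncertain. Since $V\ne\{0\}$, some unit vector is not orthogonal to $V$. Condition (U) then requires $Bd\ge p$ to be solvable for every unit vector $p$, and summing the solutions gives $Bd>0$. Conversely, if $Bd>0$ is solvable, take $V=\mathbb R^n$. In the same way (F) becomes the Slater condition. This recovers [9, Theorem 24].

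In Example 1, one can take for $V$ the $x_2$-axis in the first problem and $\mathbb R^2$ in the second.

### 5.2. Stable and unstable solvability

The corresponding condition for solvability is stated in the space of multipliers.

- **(S)** There is a linear subspace $Y\subseteq\mathbb R^N$, containing a multiplier of $B$, such that for every $k$ either $p_k\perp Y$, or each of the systems $B^\top y=q_k$ and $B^\top y=-q_k$ has a nonnegative solution in $Y$.

**Theorem 7** (Condition of stable solvability). *Let $\nu=0$, and let the perturbations have the form (2). Then $0\in\operatorname{int}\mathcal S$ iff (S) holds. The problem is stable solvable iff both (F) and (S) hold.*

**Proof.** By Proposition 1 and Theorem 6(b), it suffices to prove the first assertion. We use the direction system (3). By Theorem 3, $0\in\operatorname{int}\mathcal S$ iff $f\equiv0$ on $\Gamma_*$.

(*Necessity*) Put
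$$Y=\{y:p_ky=0\text{ for all }k\in J_*\}.\tag{9}$$
Append the columns $p_k$, $k\in J_*$, to $B$, and call the result $\tilde B$. After deleting the zero coordinates $h_k$, $k\notin J_*$, we have $\Gamma_*=\{z:\tilde Bz\ge0\}$.

Since $f\equiv0$, the matrix $\tilde B$ has no improving direction. It therefore has a multiplier, which is a multiplier of $B$ lying in $Y$. If $k\notin J_*$, then $q_kd\equiv0$ on $\Gamma_*$ by (6). Theorem A.1(c), applied to $\tilde B$, gives nonnegative $y^\pm\in Y$ with $B^\top y^\pm=\pm q_k$.

(*Sufficiency*) Let $Y$ satisfy (S), and put $J=\{k:p_k\perp Y\}$. Suppose that $J_r\subseteq J$. For $(d,h)\in\Gamma_r$ and nonnegative $y\in Y$,
$$(B^\top y)d=y\Big(Bd+\sum_{k\in J}h_kp_k\Big)\ge0.\tag{10}$$
For $k\notin J$, the solutions supplied by (S) give $\pm q_kd\ge0$. Hence $J_{r+1}\subseteq J$, and by induction (10) holds on $\Gamma_*$. Taking for $y$ a multiplier in $Y$ shows that $f\equiv0$ on $\Gamma_*$. □

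**Remark 3.** If (S) fails, Theorem 3 also measures the failure. The largest value of $e(C(t)d)$ subject to $B(t)d\ge0$, $\|d\|\le1$ and $\|t\|\le\delta$ has exact order $\delta^\rho$ as $\delta\to0$. Here $\rho\le s$ is the depth of (3).

**Example 2.** Maximize $x_{s+1}$ subject to $x\ge0$ and $x_{k+1}-t_kx_k\le1$ for $k\in[s]$. In (3) we have $J_r=\{1,\dots,r\}$ for $r\le s$, and $\rho=s$. The problem is unbounded precisely when all $t_k$ are positive. No perturbation of fewer than $s$ coefficients reveals its instability.

### 5.3. Regularization

We say that the problem can be *regularized* to a stable solvable (stable unbounded) one if it has that property at points $t$ arbitrarily close to $0$.

**Theorem 8.** *Let $\nu=0$, and let the problem be stable feasible under (2).*

(a) *It can be regularized to a stable solvable problem iff system (4) has a regular set $J$ with $f\not\equiv0$ on $\Gamma^J$.*

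(b) *It can be regularized to a stable unbounded problem iff system (3) has such a set.*

**Proof.** By Proposition 1, the points of stable solvability near $0$ are the points of $\operatorname{int}\mathcal S$. Likewise, the points of stable unboundedness near $0$ are those of $\operatorname{int}\mathcal U$. Apply Theorem 4. □

**Example 3.** The problem $\max\{x:tx=0\}$ is unbounded only at $t=0$, so it cannot be regularized to a stable unbounded problem. In (3) the set $\{1\}$ satisfies (R1) but violates (R2).

When all entries are uncertain, the rank assumption of [9] can be replaced by a count of rows.

**Corollary 2.** *Let $\nu=0$, let all entries be uncertain, and let $Ax<b$ be solvable. A problem that is not stable unbounded can be regularized to a stable solvable one iff $L+m\ge n+1$.*

**Proof.** Arguing as in Remark 2, condition (S) says here that the rows of $B$ positively span $\mathbb R^n$. This requires $N\ge n+1$.

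Conversely, $Bd>0$ has no solution, so some nonzero $y\ge0$ satisfies $B^\top y=0$. Choose $y'>0$ close to $y$, and project the columns of $B$ onto the hyperplane orthogonal to $y'$. This changes $B$ arbitrarily little. The hyperplane has dimension $N-1\ge n$, so a further small change within it makes the columns independent. The resulting rows span $\mathbb R^n$ and have a strictly positive dependence. Hence they span it positively. □

For rational data and a rational structure, Theorem 5 yields the following polynomial-time analysis.

1. Compute the chain of (4) for $\hat B$. The problem is stable feasible iff the depth is infinite. If it is not, stop.
2. Compute the chains of (4) and (3) for $B$. Infinite depth is equivalent to stable unboundedness in the first case, and to stable solvability in the second.
3. If both depths are finite, apply the reduction of Theorem 4 to both systems to find which regularizations are possible.

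### 5.4. Integer variables

Now let $\nu$ be arbitrary. We use two assumptions.

- **(I1)** All $p_k$ and $q_k$ are rational, and $B(t^\circ)$ is rational for some $t^\circ\in\mathbb R^s$.
- **(I2)** $p_k\ge0$ for all $k$.

For independent errors in a prescribed set of entries, these assumptions say only that the *exact* entries of $C$ and $A$ are rational. The uncertain entries and $b$ may be any real numbers. Exact equations are allowed, but (I2) excludes uncertain ones.

**Lemma 3.** *Under (I1), the points of $\mathcal U$ at which $B(t)$ is rational are dense in $\mathcal U$. The same holds for $\mathcal S$.*

**Proof.** The assertion does not involve the origin, so we may translate the parameters to make $t^\circ=0$. Systems (3) and (4) are then rational.

In either system, let $z\in\Gamma(t)$ and $f(z)>0$, and put $J=\{k:\xi_k(z)\ne0\}$. Then $z$ lies in the rational cone $\Gamma^J$. Approximate it by a rational $z'\in\Gamma^J$. Put $t'_k=\eta_k(z')/\xi_k(z')$ for $k\in J$, and choose a rational $t'_k$ close to $t_k$ for $k\notin J$. Then $t'$ is rational and close to $t$, while $z'\in\Gamma(t')$ and $f(z')>0$. □

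Part (a) of the next lemma is a local, integer counterpart of the common-solution theorem of Rohn and Kreslová for interval inequalities [18].

**Lemma 4.** *Assume (I1) and (I2).*

(a) *If $0\in\operatorname{int}\mathcal U$, one integer vector is an improving direction of $B(t)$ for all small $t$.*

(b) *If $0\in\operatorname{int}\mathcal S$, there is a rational matrix $\Lambda$ such that, for all small $t$,*
$$\{d:B(t)d\ge0\}\subseteq\ker\Lambda\subseteq\ker C(t).$$

**Proof.** (a) Take $J_*$ and $V$ from (8). Choose an improving direction $d^0\in V$ and, for $k\notin J_*$, vectors $d^k\in V$ with $Bd^k\ge p_k$. Let $d$ be the sum of all these vectors. Then
$$Bd\ge Bd^0+\sum_{k\notin J_*}p_k\ge0.$$
Let $R$ be the set of zero coordinates of $Bd$. It omits at least one criterion row, and every $p_k$ with $k\notin J_*$ vanishes on $R$.

Hence, for $v\in V$, the vector $B_R(t)v$ does not depend on $t$. The subspace $\{v\in V:B_R(t^\circ)v=0\}$ is rational and contains $d$. Choose a rational $v$ in it close to $d$. For small $t$, the vector $B(t)v$ is zero on $R$ and positive elsewhere. A positive multiple of $v$ is an integer vector.

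(b) Take $J_*$ from (9). Some multiplier is orthogonal to every $p_k$ with $k\in J_*$. By (I2), these $p_k$ vanish on the criterion rows. Let $\Lambda$ consist of the rows of $C(t^\circ)$ and the rows $q_k^\top$, $k\notin J_*$. For every $t$ we then have
$$\ker\Lambda=\{d:C(t)d=0,\ \ q_kd=0\text{ for all }k\notin J_*\}.$$
This gives the second inclusion. The first follows from Corollary 1 for system (3), because $f$ and the forms $\xi_k$, $k\notin J_*$, vanish on $\Gamma_*$. □

**Theorem 9.** *Assume (I1) and (I2), and let the mixed-integer problem (1) be stable feasible.*

(a) *It is stable unbounded iff (U) holds.*

(b) *If it is stable solvable, then (S) holds. The converse is true when $\nu=n$.*

(c) *Both regularization criteria of Theorem 8 remain valid.*

Stable feasibility holds, for instance, if some point of $X$ satisfies every perturbed constraint strictly.

**Proof.** (a) Sufficiency follows from Theorem 6(a) and Lemma 4(a). If (U) fails, Lemma 3 gives arbitrarily small $t\in\mathcal S$ with $B(t)$ rational. These problems are solvable by Proposition 1.

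(b) Necessity is proved in the same way, with $\mathcal U$ in place of $\mathcal S$.

Let (S) hold, let $\nu=n$, and let $t$ be small. Choose $x^0\in X(t)$, and take $\Lambda$ from Lemma 4(b). The recession cone of the polyhedron
$$\{x:A(t)x\le b(t),\ C(t)x\ge C(t)x^0\}$$
lies in $\ker\Lambda$, so $\Lambda x$ is bounded on this polyhedron. Since $\Lambda$ is rational, $\Lambda x$ takes finitely many values at its integer points, and so does $C(t)x$. Any of these points that maximizes $e(C(t)x)$ is efficient.

(c) Parts (a) and (b) apply at every $t$ near $0$. Thus the problem is stable unbounded at such a $t$ iff $t\in\operatorname{int}\mathcal U$, and it is stable solvable at $t$ only if $t\in\operatorname{int}\mathcal S$. By Theorem 4, it remains to prove the following: every nonempty open $\Omega\subseteq\mathcal S$ on which the problems are feasible contains a point of stable solvability.

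Let $R(t)$ be the set of rows of $B(t)$ that vanish on the cone $\{d:B(t)d\ge0\}$. For $t\in\Omega$ it contains all criterion rows. By Theorem A.5, we may shrink $\Omega$ so that $R(t)=R$ is constant. Fix $t^1\in\Omega$.

Lemma 4 concerns only the matrices. We may therefore use it at $t^1$ with any nonempty set of rows in the role of the criterion rows.

Apply part (a) to each single row outside $R$, and add the resulting vectors. This gives $d^+\in\mathbb Z^n$ such that, for $t$ near $t^1$, the vector $B(t)d^+$ is positive outside $R$ and zero on $R$.

Apply part (b) to the set $R$. This gives a rational $\Lambda$ with
$$\{d:B(t)d\ge0\}\subseteq\ker\Lambda\subseteq\ker B_R(t)$$
for $t$ near $t^1$. If $B_R(t)d\ge0$, then $B(t)(d+\mu d^+)\ge0$ for large $\mu$. Since $\Lambda d^+=0$, we get $\Lambda d=0$. Hence
$$\{d:B_R(t)d\ge0\}=\ker\Lambda.$$

Fix such a $t$ and a point $x^0\in X(t)$. Let $Q$ be the polyhedron defined by $C(t)x\ge C(t)x^0$ and by the constraints of $P(t)$ whose rows lie in $R$. Its recession cone is $\ker\Lambda$. Consequently $\Lambda Q$ is compact, and
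$$\Lambda(D\cap Q)=\Lambda D\cap\Lambda Q.$$
The set $\Lambda D$ is closed, being the sum of a rational subspace and a finitely generated group of rational vectors. So $\Lambda(D\cap Q)$ is compact and nonempty.

The function $e(C(t)x)$ depends linearly on $\Lambda x$. It therefore attains its maximum over $D\cap Q$ at some $x^*$. For a large integer $\mu$, the point $x^*+\mu d^+$ belongs to $X(t)$ and has the same criterion values as $x^*$. A feasible point dominating it would lie in $D\cap Q$ and contradict the choice of $x^*$. Thus $P(t)$ is solvable for every $t$ near $t^1$. □

The next examples show that neither assumption can be omitted from Theorem 9(a), and that the converse in (b) fails for mixed problems.

**Example 4.** Consider $\max\{x_1:x_2=\alpha x_1,\ x\in\mathbb Z^2\}$. If $\alpha=\sqrt2$ is exact, only (I1) fails. If $\alpha=1+t$, only (I2) fails. In both cases the problem is stable feasible and (U) holds. Nevertheless, for irrational $\alpha$ the feasible set is $\{0\}$, and the problem is solvable.

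**Example 5.** Maximize $x_3$ over $\mathbb Z^2\times\mathbb R$ subject to
$$x_3\le1,\qquad x_3\le x_1-(1+t_1)x_2+\gamma,\qquad1\le x_1\le(1+t_2)x_2.$$
The problem is stable feasible, and (I1), (I2) and (S) hold. For $\gamma=3$ the point $(1,2,1)$ is optimal for all small $t$. For $\gamma=0$ and small irrational $t_1=t_2$, the supremum is $0$ and is not attained. So no condition on the matrices $B(t)$ alone characterizes stable solvability of stable feasible mixed problems.

### 5.5. Perturbations of rank two

The rank-one form of (2) is essential for the polynomial-time tests.

**Theorem 10.** *If the terms $p_kq_k^\top$ in (2) are replaced by rational matrices of rank two, then recognizing stable unboundedness and recognizing stable solvability are both coNP-hard. This holds even for $\nu=0$, $L=1$ and $b(t)\equiv0$.*

**Proof.** Given positive integers $a_1,\dots,a_s$, it is NP-complete to decide whether $\sum_k\pm a_k=0$ for some choice of signs (the partition problem [5]). Let $H(t)z=0$ be the following system in $z=(x_0,\dots,x_s,w)$:
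$$x_k=t_kx_0,\quad w=t_kx_k\quad(k\in[s]),\qquad\sum_ka_kx_k=0.$$
It has a solution with $w\ne0$ iff $t_1^2=\dots=t_s^2\ne0$ and $\sum_ka_kt_k=0$. Such $t$ exist iff a partition exists, and then they can be taken arbitrarily small.

Let $u$ be the unit vector with $uz=w$. Consider the problems
$$\max\{w:H(t)z=0\},\qquad\max\{\theta:H(t)^\top y=\theta u\}.$$
Both are always feasible. If $w$ vanishes on $\ker H(t)$, the first is solvable and the second is unbounded. Otherwise the first is unbounded and the second is solvable. Hence stable solvability of the first problem and stable unboundedness of the second are each equivalent to the absence of a partition.

Each $t_k$ occupies two entries of $H(t)$, in different rows and columns, so its coefficient matrix has rank two. Transposition and writing equations as pairs of inequalities preserve this rank. □

## 6. Conclusions

For continuous linear multi-criteria problems, the stability criteria of [9] have been extended from unrestricted errors to all structures generated by rank-one matrices, and the Slater assumption has been removed. One chain of polyhedral cones decides stable feasibility, stable unboundedness and stable solvability. Together with a rank condition, it also decides which regularizations of a stable feasible problem are possible. For rational data these tests take polynomial time, while recognizing stable unboundedness or stable solvability is coNP-hard for rank two.

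Under (I1) and (I2), the criteria for stable unboundedness and for regularization hold for stable feasible mixed-integer problems. The criterion for stable solvability holds for pure integer ones. Stable solvability of properly mixed problems depends on the right-hand side, and we have not characterized it.

## Appendix A

The first theorem collects standard forms of the Farkas lemma [19].

**Theorem A.1.** *Let $B$ be a real $N\times n$ matrix, let $1\le L\le N$, and let $V$ be a subspace of $\mathbb R^n$.*

(a) *Exactly one of the following exists: a vector $d\in V$ with $Bd\ge0$ and $(Bd)_i>0$ for some $i\le L$; a vector $y\ge0$ with $y_1,\dots,y_L>0$ and $B^\top y\perp V$.*

(b) *The system $Bd\ge p$ has a solution in $V$ iff $py\le0$ for all $y\ge0$ with $B^\top y\perp V$.*

(c) *The system $B^\top y=q$ has a solution $y\ge0$ iff $qd\ge0$ whenever $Bd\ge0$.*

**Theorem A.2** (Hoffman [7]). *For every solvable finite system of linear inequalities and equations there is a constant $c$ such that the distance from any point to the solution set is at most $c$ times the largest violation at that point.*

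**Theorem A.3** (Rado [14]). *A finite family of finite subsets of a vector space has linearly independent representatives iff the union of any $j$ of its members has rank at least $j$, for every $j$.*

**Theorem A.4** [6]. *An integer-valued submodular function on the subsets of a finite set, whose values are computable in polynomial time, can be minimized in polynomial time.*

**Theorem A.5** [1]. *A set defined from finitely many real polynomial inequalities by Boolean operations and quantifiers over real variables is semialgebraic. If finitely many semialgebraic sets cover a nonempty open set $\Omega\subseteq\mathbb R^s$, one of them contains a nonempty open subset of $\Omega$.*
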